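# Sparse Signal Recovery With Noise Beyond the Mutual Incoherence Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a $k$-sparse signal from noisy linear measurements when nothing is assumed about the $n\times p$ design except its mutual incoherence $\mu$. Orthogonal matching pursuit (OMP) solves this problem when $\mu<1/(2k-1)$. We determine what happens beyond that threshold. Let $\kappa=\max\{1,k\mu\}$. A modified OMP algorithm produces, in time $p^{O(\kappa^2\log p)}$, a list containing the support of every $k$-sparse solution. With noise, some member of the list contains all components above the noise level and no zero component. No eigenvalue condition and no bound on the dynamic range of the signal are needed. It follows that the prediction rate of exhaustive search is attained in the same time, and that best subset selection can be approximated to any fixed accuracy in nearly the same time. Conversely, there can be $p^{\Omega(\kappa^2)}$ sparsest solutions, and time $p^{\Omega(\kappa^2)}$ is necessary under the Exponential Time Hypothesis. Thus $k^2\mu^2$ is, up to a logarithmic factor, the exponent of both the ambiguity and the computational cost of sparse recovery.**

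***Index Terms*—Best subset selection, compressed sensing, computational complexity, list recovery, mutual incoherence, orthogonal matching pursuit (OMP), support recovery.**

## I. Introduction

Many problems in signal processing and statistics ask for a sparse vector to be reconstructed from few noisy linear measurements. The usual model is

$$y=X\beta+\epsilon,\tag{1}$$

where $X=(X_1,\dots,X_p)$ is a known real $n\times p$ matrix with columns of unit length. The vector $\beta$ is $k$-sparse, meaning that its support $T=\{i:\beta_i\ne0\}$ has at most $k$ elements. Among the quantities used to measure the quality of $X$, the mutual incoherence

$$\mu=\max_{i\ne j}|\langle X_i,X_j\rangle|$$

of Donoho and Huo (2001) has the advantage of being easy to compute.

The case $\mu<1/(2k-1)$ is well understood. Tropp (2004) proved that OMP then recovers every $k$-sparse signal from noiseless data. Cai and Wang (2011) treated bounded and Gaussian noise. They also showed that, when some nonzero coefficients are small, OMP finds the significant ones before it makes a mistake. The condition cannot be relaxed, because two $k$-sparse signals can give the same data at $\mu=1/(2k-1)$ (Cai, Wang and Xu, 2010). For $p\ge2n$ it confines $k$ to the order $\sqrt n$.

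The loss of uniqueness leaves the main questions open. If $k\mu$ is large, how many sparse explanations of the data can there be? Can they be found without examining all $\binom pk$ subsets? Without any assumption on $\mu$ the problem is NP-hard (Natarajan, 1995), and there is evidence that exhaustive search is essentially optimal (Gupte and Vaikuntanathan, 2021). Much larger sparsity can be handled if the support and the signs are random. See, for example, Candès and Plan (2009), Barg, Mazumdar and Wang (2015), and Chen *et al.* (2026). Such results do not apply to an arbitrary signal.

In this paper we answer both questions for arbitrary signals, in terms of

$$\kappa=\max\{1,k\mu\}.$$

For every $X$ and $y$, the $k$-sparse solutions of $X\beta=y$ have at most $p^{C\kappa^2\log p}$ different supports, and these can be listed in comparable time. The exponent is of smaller order than $k$ throughout the range $\log p\ll k\ll1/(\mu^2\log p)$. For instance, for any dictionary with $\mu=O(n^{-1/2})$, a $k$-term representation can be found, whenever one exists, in time $\exp\{O((1+k^2/n)\log^2p)\}$.

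The result is stable. With Gaussian noise of level $\sigma$, the list contains a subset of $T$ that includes every coefficient exceeding a constant multiple of $\sigma\sqrt{\log p}$. This holds even if the columns indexed by $T$ are linearly dependent. We also prove lower bounds showing that the exponent $\kappa^2$ is correct.

Section II describes the algorithm, and Section III states its properties and the lower bounds. Section IV relates the results to earlier work. Section V explains why the algorithm works, and Section VI contains the proofs.

## II. The Guarded OMP Algorithm

For $A\subseteq\{1,\dots,p\}$, let $X(A)$ be the corresponding submatrix, $E(A)$ its column space, and $P_A$ the orthogonal projection onto $E(A)$. Put $H=X'X-I$. We assume $p\ge3$ and $1\le k\le p$. The mutual incoherence is used only as an upper bound on $|H_{ij}|$, so we replace $\mu$ by $1/k$ if it is smaller. Then $\kappa=k\mu\ge1$. Fix $0<\eta\le1$ and set

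$$\delta=\eta/36,\qquad\lambda=8k\mu^2.$$

"Time $t$" means $t\cdot\mathrm{poly}(n,p)$ arithmetic operations, square roots and comparisons.

The algorithm differs from OMP in two respects. First, the least squares fit also penalizes correlation between the residual and a set $N$ of columns, which we call *guards*. Let

$$Q=\lambda I+X(N)X(N)',\qquad\langle x,w\rangle_Q=x'Qw.$$

Given the set $A$ of selected variables, let $\Pi=X(A)\{X(A)'QX(A)\}^{+}X(A)'$, with $\Pi=0$ if $A$ is empty. Then $\Pi Q$ is the $Q$-orthogonal projection onto $E(A)$. Define the residual correlations and the *leverages* by

$$z=X'(y-\Pi Qy),\qquad h_j(A)=X_j'\Pi X_j=\max_{w\in E(A),\ \|w\|_Q\le1}(X_j'w)^2.\tag{2}$$

Second, at a few iterations the correlations are corrected by a *hint*. A hint of size $m\ge1$ consists of an integer $s\in[1,k]$, a multiple $\theta$ of $\delta$ in $[0,2m]$, and vectors $w,q\in\mathbb Z^p$ with $\|w\|_1,\|q\|_1\le m$. With $\tilde v=sw/m$ and $Z=\max_{j\notin A}|z_j|$, the corrected correlations are

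$$\hat z=\theta z/Z-H\tilde v+X'\Pi(QX\tilde v+\delta Xq).\tag{3}$$

The first term is omitted if $Z=0$.

A run is specified by $N$ and by hints attached to some of the iteration numbers $1,\dots,k$. It proceeds as follows.

- Step 1: Set $A=\emptyset$.
- Step 2: Record $A$. Stop if $|A|=k$. Otherwise compute (2).
- Step 3: Apply the first of these rules that is applicable.
  - (a) If $h_j(A)>1$ for some $j\notin A$, add one such $j$.
  - (b) If the iteration has no hint, add an index $j\notin A$ maximizing $|z_j|$.
  - (c) Add all $j\notin A$ with $|\hat z_j|\ge1/2$.
- Step 4: Stop if nothing was added or if $|A|>k$. Otherwise go to Step 2.

When $N=\emptyset$, rule (b) is the ordinary OMP step. The *guarded OMP algorithm* performs all runs with

$$|N|\le20\kappa^2\log p,\qquad\text{total size of the hints}\le60\delta^{-3}\kappa^2\log p,\tag{4}$$

and returns the list $\mathcal L$ of all recorded sets. It does not need to know the noise level.

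## III. The Guarded OMP Algorithm: Properties and Optimality

### A. Bounded Noise

We measure the noise by

$$b=\max\{\|X'\epsilon\|_\infty,\ k^{-1/2}\|P_T\epsilon\|_2\}.$$

Always $b\le\|\epsilon\|_2$. If $X(T)'X(T)$ has smallest eigenvalue $\lambda_{\min}>0$, then also $b\le\|X'\epsilon\|_\infty/\sqrt{\lambda_{\min}}$.

**Theorem 1:** For every $X$, $y$ and $k$, the size of $\mathcal L$ and the time needed to compute it are at most $p^{C_\eta\kappa^2\log p}$, where $C_\eta$ depends only on $\eta$. For every decomposition $y=X\beta+\epsilon$ with $\beta$ $k$-sparse, there is $\hat T\in\mathcal L$ such that

$$\{i:|\beta_i|>(2+\eta)b\}\subseteq\hat T\subseteq T.$$

*Remark 1:* The constant 2 cannot be lowered. Take $X=I$ and $y=(1,\dots,1)'$. For every $T$ of size $k$, the vector equal to 2 on $T$ and 0 elsewhere has $b=1$. With a smaller constant, the list would have to contain all $\binom pk$ sets.

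Taking $\epsilon=0$ gives the noiseless result.

**Corollary 1:** The $k$-sparse solutions of $X\beta=y$ have at most $p^{C\kappa^2\log p}$ different supports. In time $p^{C\kappa^2\log p}$ one can find a sparsest such solution or establish that none exists. Taking $y=0$, one can decide in this time whether some $k$ columns of $X$ are linearly dependent.

### B. Gaussian Noise

A single estimator is obtained from the list as follows. Extend each member of $\mathcal L$ to size $k$ by ordinary OMP steps. Choose the extended set with the smallest residual sum of squares, and let $\hat\beta$ be a least squares fit on it.

**Theorem 2:** Suppose $\beta$ is $k$-sparse and $\epsilon\sim N(0,\sigma^2I_n)$. Let

$$S=\{i:|\beta_i|>(2+\eta)\sigma\sqrt{2(1+\eta)\log p}\}.$$

With probability at least $1-3p^{-\eta}$, the following statements hold.

1. Some $\hat T\in\mathcal L$ satisfies $S\subseteq\hat T\subseteq T$.
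2. $\|X(\hat\beta-\beta)\|_2^2\le330\,\sigma^2k\log p$.
3. If $S=T$ and $T$ is the unique best subset of size $k$, then the chosen set is $T$.

The second statement is the usual prediction bound for exhaustive search. For general designs, there are complexity-theoretic obstacles to attaining it with a polynomial time $k$-sparse estimator (Zhang, Wainwright and Jordan, 2014). In Theorem 2 the design affects only the running time.

### C. Best Subset Selection

The next result makes no assumption on $y$.

**Theorem 3:** For every $X$, $y$, $k$ and $0<\gamma\le1$, a $k$-sparse vector $\tilde\beta$ satisfying

$$\|y-X\tilde\beta\|_2^2\le(1+\gamma)\min_{\beta\ k\text{-sparse}}\|y-X\beta\|_2^2$$

can be computed deterministically in time $p^{C\kappa^2(\log k+\gamma^{-2})\log p}$, where $C$ is an absolute constant.

### D. Lower Bounds

The Exponential Time Hypothesis (ETH) asserts that, for some $c_0>0$, 3-SAT on $m$ variables cannot be decided in time $O(2^{c_0m})$. In the next theorem $X$ and $y$ are rational, and $\mu$ refers to the normalized columns. Rescaling columns does not change the supports of solutions.

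**Theorem 4:** Fix $1/2<\alpha<1$, and consider instances with $n=p\le2k$ and $\mu\le k^{-\alpha}$.

1. There is $c>0$ such that, for infinitely many $k$, some instance has at least $p^{ck^{2-2\alpha}}$ sparsest solutions with distinct supports of size $k$.
2. Under ETH, there is $c>0$ such that no algorithm decides the existence of a $k$-sparse solution in time $p^{ck^{2-2\alpha}}$ times a polynomial in the input length.

For these instances Corollary 1 gives $p^{Ck^{2-2\alpha}\log p}$. The second statement also applies to approximating best subset selection within any finite factor, since such an approximation detects a zero residual.

*Remark 2:* The factor $\log p$ in the exponent of Corollary 1 cannot be removed in general. Let $n=4^t$ and $X=(I,F)$, where $F$ is the normalized Walsh–Hadamard matrix. Every $t$-dimensional subspace $V$ of $\mathbb F_2^{2t}$ satisfies $F1_V=1_{V^\perp}$, and so gives a null vector with $k=2\sqrt n$ nonzero entries. Here $\kappa=2$, and there are at least $2^{t^2}=p^{\Omega(\log p)}$ such subspaces.

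## IV. Discussions

Theorems 2 and 9 of Cai and Wang (2011) can be read as list results in which the list is the OMP path. They require $\mu<1/(2k-1)$, and their thresholds for significant components carry the factor $\sqrt k/(1-(2k-1)\mu)$. Amiraz, Krauthgamer and Nadler (2019) sharpen the condition for full support recovery in the same range. Theorem 1 removes both the restriction and the factor, at the price of a longer list. Theorem 4 shows that this price is close to the least possible.

For best subset selection with exactly $k$ terms, Gilbert, Muthukrishnan and Strauss (2003) obtained the approximation factor $1+O(\mu k^2)$, and Tropp (2004) obtained $1+6k$ for the squared error. Both need $\mu=O(1/k)$. Çivril (2017) proved hardness results at small coherence by PCP methods, without a matching algorithm. List versions of sparse approximation were introduced by Abo Khamis *et al.* (2014), who gave combinatorial bounds and examples. We know of no earlier algorithm with exponent $o(k)$ for all designs and all signals when $\mu=k^{-\alpha}$ and $1/2<\alpha<1$.

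Two other results are close in spirit. Ding *et al.* (2021) certify restricted isometry of a *Gaussian* matrix in time $\exp\{\tilde O(k^2/n)\}$ and give evidence that this is optimal. Our results show that the same exponent governs recovery for every design with $\mu=O(n^{-1/2})$, whether or not it is a restricted isometry. Kelner *et al.* (2023) treat designs whose whole covariance matrix has few outlying eigenvalues. Here the nearly singular directions depend on the unknown support.

Several of our tools are classical. Lemma 3 combines Maurey's sampling argument (Pisier, 1981) with the perceptron argument (Novikoff, 1962), in the manner of the entropy estimates of Carl (1985). Enumerating such samples goes back to Lipton, Markakis and Mehta (2003); see also Barman (2015). The determinant argument in Lemma 1 is of the kind used for $\ell_\infty$ subspace embeddings by Woodruff and Yasuda (2022). Sampling alone leads to an exponent that grows with the logarithm of the dynamic range of $\beta$. The new ingredient is the use of guards and leverages, which removes this dependence altogether.

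Corollary 1 also holds in the bit model of Theorem 4. Its proof uses only $\|X_j\|_2\le1$ and $|H_{ij}|\le\mu$ for all $i,j$, so an approximate rational normalization suffices. Each iteration is then rational linear algebra on the original data.

The results have limitations. The constants are large, and the algorithm is not proposed as a practical method. For large $\kappa$ a factor $\log p$ separates the exponents in the upper and lower bounds. The instances in Theorem 4 have exponentially large dynamic range, so that theorem does not address well scaled signals.

## V. Understanding the Guarded OMP Algorithm

Suppose the selected set $A$ is contained in $T$. Let $u$ agree with $\beta$ on $T\setminus A$ and vanish elsewhere. OMP works when the residual correlations are close to $u$.

Two things can go wrong when $\kappa$ is large. The first is that $X'Xu=u+Hu$, and $Hu$ may dominate $u$. This can be repaired by guessing a small sample of the coordinates of $u$. The second is that $X(A)$ may be arbitrarily close to singular. Then $E(A)$ can contain essentially arbitrary directions, and projecting them out destroys the incoherence of the other columns. There are only $O(\kappa^2)$ such directions, but they change as $A$ grows. Guessing their effect afresh at each of $k$ iterations would cost more than exhaustive search.

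One choice of guards deals with all iterations at once.

**Lemma 1:** For every $T$ with $|T|\le k$ there is a set $N$ disjoint from $T$, with $|N|\le20\kappa^2\log p$, such that $h_j(T)\le1$ for all $j\notin T$. Given $T$, it can be found in polynomial time.

By (2), $h_j(A)\le h_j(T)$. With these guards, every variable of leverage greater than 1 is therefore correct, and rule (a) makes no mistakes. When rule (a) no longer applies, the projection has a simple structure. Put

$$a_j=\Pi X_j,\qquad c_i=\Pi QX_i,\qquad e=\Pi Q\epsilon,\qquad\nu=13\kappa\mu\sqrt{\log p}.$$

**Lemma 2:** Let $N$ be as in Lemma 1. Suppose $A\subseteq T$ and $h_j(A)\le1$ for all $j\notin A$. Then, for $j\notin A$,

$$z_j=u_j+(Hu)_j+X_j'\epsilon-\Big\langle a_j,\sum_iu_ic_i+e\Big\rangle_Q.\tag{5}$$

Moreover, $\|a_j\|_Q\le1$ for $j\notin A$, $\|c_i\|_Q\le\nu$ for $i\in T\setminus A$, and $\|e\|_Q\le8\kappa b\sqrt{\log p}$.

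The next lemma shows that the interference in (5) has a short approximate description. It holds in any inner product space and for any positive $\delta$, $s$ and $\nu$.

**Lemma 3:** Let $a_j$, $j\in J\subseteq\{1,\dots,p\}$, have norm at most 1.

(a) For every vector $x$ there is $q\in\mathbb Z^J$ with $\|q\|_1\le\|x\|^2/\delta^2$ such that $|\langle a_j,x-\delta\sum_lq_la_l\rangle|\le\delta$ for all $j\in J$.

(b) Let $v\in\mathbb R^p$ satisfy $\|v\|_1\le s$, let $\|c_i\|\le\nu$ for $i\in\operatorname{supp}(v)$, and let $e$ be any vector. Suppose the integer $m$ is at least

$$m_0=\frac{2\mu^2s^2\log(4p)}{\delta^2}+\frac{3\nu s}{\delta}+\frac{4\|e\|^2}{\delta^2}.\tag{6}$$

Then there are integer vectors $w$ and $q$, supported in $\operatorname{supp}(v)$ and $J$ respectively, with $\|w\|_1,\|q\|_1\le m$, such that $\tilde v=sw/m$ satisfies

$$\|H(v-\tilde v)\|_\infty\le\delta,\qquad\max_{j\in J}\Big|\Big\langle a_j,\sum_i(v_i-\tilde v_i)c_i+e-\delta\sum_lq_la_l\Big\rangle\Big|\le\delta.$$

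We apply this with $s$ about $\|u\|_1/\|u\|_\infty$, the effective number of coefficients at the current magnitude. These numbers add up to $O(k)$ over all magnitudes. It is essential that the middle term of (6) is linear in $\nu s$, so that its sum is $O(\nu k)=O(\kappa^2\sqrt{\log p})$. When $m_0<1$ the ordinary greedy step is correct, so magnitudes occupied by few coefficients cost nothing.

## VI. Proofs

We prove the theorems in order and then the lemmas.

### A. Proof of Theorem 1

A hint of size $m$ and its iteration number can be chosen in at most $k^2(2m/\delta+1)(2p+1)^{2m}\le p^{C_\eta m}$ ways. There are at most $2^M$ sequences of positive integers with sum at most $M$, and at most $(p+1)^{20\kappa^2\log p}$ sets of guards. The bounds on size and time follow from (4).

Now fix a decomposition of $y$, and take $N$ from Lemma 1. We construct hints for which $A$ stays inside $T$ and grows as long as

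$$\tau:=\|u\|_\infty>(2+\eta)b.\tag{7}$$

The first set $A$ for which (7) fails is recorded, and it is the required $\hat T$.

Suppose (7) holds. Then $b/\tau<1/(2+\eta)\le1/2-6\delta$. If rule (a) applies, it adds a member of $T$. Otherwise Lemma 2 applies. Let $v=u/\tau$ and $s=\lceil\|v\|_1\rceil\le k$. Let $m_0$ be given by (6), in the $Q$-norm, with $e/\tau$ in place of $e$.

If $m_0<1$, attach no hint. In this case $\mu s\le\nu s<\delta/3$ and $\|e\|_Q/\tau<\delta/2$. By (5), $|z_j-u_j|<\tau/2$ for all $j\notin A$. Thus $|z_j|<\tau/2$ outside $T$, while $|z_j|>\tau/2$ for some $j\in T\setminus A$. Rule (b) adds a member of $T$.

If $m_0\ge1$, attach a hint of size $m=\lceil m_0\rceil\le2m_0$. Take $w$ and $q$ from Lemma 3(b), with $J$ the complement of $A$. Let $\theta$ be the largest multiple of $\delta$ not exceeding $Z/\tau$. This is admissible, because

$$Z/\tau\le3/2+2\nu s+\|e\|_Q/\tau\le3/2+2\delta m/3+\delta\sqrt m/2\le2m.$$

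For $j\notin A$, equations (3) and (5) give

$$\hat z_j-v_j=\Big(\frac{\theta z_j}{Z}-\frac{z_j}{\tau}\Big)+(H(v-\tilde v))_j+\frac{X_j'\epsilon}{\tau}-\Big\langle a_j,\sum_i(v_i-\tilde v_i)c_i+\frac e\tau-\delta\sum_lq_la_l\Big\rangle_Q.$$

Hence $|\hat z_j-v_j|\le3\delta+b/\tau<1/2-3\delta$. Rule (c) adds no index outside $T$, and it adds every index with $|u_j|\ge(1-3\delta)\tau$.

It remains to check the budget (4). Index the hinted iterations by $t$. We have just shown that $\tau_{t+1}\le(1-3\delta)\tau_t$. A coefficient that is unselected at iteration $t$ satisfies $|\beta_i|\le\tau_t$. Summing a geometric series backward from the last such iteration gives

$$\sum_{t:\ i\in T\setminus A_t}\frac{|\beta_i|}{\tau_t}\le\frac1{3\delta}.$$

Since $s_t\le2\|u_t\|_1/\tau_t$ and $s_t\le k$, it follows that $\sum_ts_t\le k/\delta$ and $\sum_ts_t^2\le k^2/\delta$. In the same way, (7) gives $\sum_tb^2/\tau_t^2\le1/(12\delta)$. The total size of the hints is therefore at most

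$$2\left\{\frac{2\kappa^2\log(4p)}{\delta^3}+\frac{39\kappa^2\sqrt{\log p}}{\delta^2}+\frac{256\kappa^2\log p}{12\delta^3}\right\}\le\frac{60\kappa^2\log p}{\delta^3},$$

where we used $\delta\le1/36$ and $\log p\ge1$. ∎

### B. Proof of Theorem 2

Apply the bound $P(|N(0,1)|>t)\le e^{-t^2/2}$ to the columns of $X$ and to an orthonormal basis of $E(T)$. With probability at least $1-2p^{-\eta}$, we get $b\le\sigma\sqrt{2(1+\eta)\log p}$. Statements 1 and 3 then follow from Theorem 1.

For statement 2 we use the standard estimate for greedy approximation (Barron *et al.*, 2008), whose short proof we include. Start OMP from the set $\hat T$ of Theorem 1. Let $k'=k-|\hat T|$, and let $u$ be the part of $\beta$ outside $\hat T$, so that $\|u\|_1\le3k'b$. Let $r_t$ be the residual after $t$ further steps, and put $g_t=\|r_t\|_2^2-\|\epsilon\|_2^2$. Then

$$\|r_t\|_2^2=r_t'(Xu+\epsilon)\le\|X'r_t\|_\infty\|u\|_1+\tfrac12\|r_t\|_2^2+\tfrac12\|\epsilon\|_2^2.$$

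So $g_t\le2\|X'r_t\|_\infty\|u\|_1$. Also $g_{t+1}\le g_t-\|X'r_t\|_\infty^2$. If $g_{k'}>0$, then $u\ne0$ and $1/g_{t+1}\ge1/g_t+1/(4\|u\|_1^2)$ for $t<k'$, which gives $g_{k'}\le4\|u\|_1^2/k'$. In all cases,

$$\|y-X\hat\beta\|_2^2\le\|\epsilon\|_2^2+36kb^2.\tag{8}$$

The inequality $P(\chi^2_d\ge2d+3x)\le e^{-x}$, with $x=(k+1)\log p$, shows that

$$\max_{|B|=k}\|P_{T\cup B}\epsilon\|_2^2\le10\sigma^2k\log p$$

with probability at least $1-1/p$. For $\Delta=X(\hat\beta-\beta)$, inequality (8) now yields

$$\|\Delta\|_2^2\le2\epsilon'\Delta+36kb^2\le\tfrac12\|\Delta\|_2^2+20\sigma^2k\log p+144\sigma^2k\log p,$$

and statement 2 follows. ∎

### C. Proof of Theorem 3

Theorem 1 reduces the problem to one with bounded coefficients. We then linearize the objective, following an idea of Arora, Karger and Karpinski (1999), and finish with pipage rounding (Ageev and Sviridenko, 2004).

For a set $A$, let $W$ have columns $(I-P_A)X_j$, $j\notin A$, and put $D=W'W-I$. Coefficient vectors below are indexed by the complement of $A$.

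**Lemma 4:** If $|A|\le k$ and $0<\zeta\le1$, a set $\mathcal G(\zeta)$ can be constructed in time $p^{C\kappa^2\zeta^{-2}\log p}$ such that, whenever $\|v\|_1\le k$, some $g\in\mathcal G(\zeta)$ satisfies $\|Dv-g\|_\infty\le\zeta$. Its size obeys the same bound.

If $\mu>\gamma/3$, exhaustive search is within the stated time. Assume therefore that $\mu\le\gamma/3$. We describe the computation for correct guesses. The algorithm tries all guesses, abandons branches that exceed their time allowance, and returns the best $k$-sparse vector found.

*Reduction.* Let $\beta$ be optimal, $\epsilon=y-X\beta$ and $R=\|\epsilon\|_2$. By Theorem 1 with $\eta=1$, we can guess $A\in\mathcal L$ with $A\subseteq T$ such that the remaining part $u$ of $\beta$ has $\|u\|_\infty\le3R$. If $u=0$, least squares on $A$ is optimal. Otherwise $R>0$ and $k'=k-|A|\ge1$.

Put $r=(I-P_A)y$ and $f(v)=\|r-Wv\|_2^2$. Then $f(u)\le R^2$. It suffices to find a $k'$-sparse $v$ with $f(v)\le(1+\gamma)R^2$, since the coefficients on $A$ can then be fitted by least squares. As $R\le\|r\|_2\le(1+3k)R$, one of $O(\log2k)$ rescalings of $y$ makes $1/2\le R\le1$.

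*Locating $u$.* Apply Lemma 3(a) to the columns of $W$ and the vector $r-Wu$, with accuracy $k^{-1/2}$. It gives an integer vector $q$ with $\|q\|_1\le k$ such that $x=u+q/\sqrt k$ satisfies

$$\|W'r-x-Dx\|_\infty\le k^{-1/2}.$$

The vector $x$ is $2k$-sparse, and $\|x\|_1\le4k$.

Suppose we have $\hat x$ with $\|x-\hat x\|_1\le\rho k$, where $\rho\ge16/\sqrt k$. Guess $g\in\mathcal G(1/16)$ with $\|D(x-\hat x)-\rho g\|_\infty\le\rho/16$. Then $W'r-D\hat x-\rho g$ is within $\rho/8$ of $x$ in each coordinate. Soft thresholding it at $\rho/8$ gives a vector supported in $\operatorname{supp}(x)$, at $\ell_1$ distance at most $\rho k/2$ from $x$.

Start from $\hat x=0$ and $\rho=4$. After $O(\log2k)$ rounds we have $\rho<16/\sqrt k$, and hence $\|u-\hat x\|_1\le17\sqrt k$.

*A convex program.* Let $\zeta=10^{-4}\gamma$. From a rescaled copy of $\mathcal G(\zeta)$, guess $g$ with $\|D(u-\hat x)-g\|_\infty\le17\zeta/\sqrt k$. On the convex set

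$$\mathcal C=\{v:\|v-\hat x\|_1\le18\sqrt k,\ \|D(v-\hat x)-g\|_\infty\le18\zeta/\sqrt k\},$$

the function $f(v)-\|v\|_2^2$ differs by at most $324\zeta$ from the affine function

$$L(v)=\|r\|_2^2-2r'Wv+(2v-\hat x)'D\hat x+g'(v-\hat x).$$

Minimize the convex function $L(v)+\sum_jv_j^2/\pi_j$, with $0/0=0$, subject to

$$v\in\mathcal C,\qquad0\le\pi_j\le1,\qquad|v_j|\le3\pi_j,\qquad\sum_j\pi_j\le k'.$$

The point $(u,1_{\operatorname{supp}(u)})$ is feasible and has value at most $R^2+324\zeta$. The constraints defining $\mathcal C$ have slack there. Moving slightly toward the point $v=0$, $\pi_j=1/(2p)$ shows that the bounded feasible set contains a ball of radius $1/\mathrm{poly}(p/\zeta)$. The objective has a polynomially bounded Lipschitz constant on this set. The ellipsoid method therefore finds, in polynomial time, a feasible point within $\zeta$ of the minimum. This point satisfies

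$$f(v)+\sum_j\big(v_j^2/\pi_j-v_j^2\big)\le R^2+649\zeta.\tag{9}$$

*Rounding.* Fix $t_j=v_j/\pi_j$, and regard

$$\Psi(\pi)=f\big((t_j\pi_j)_j\big)+(1+\mu)\sum_jt_j^2\pi_j(1-\pi_j)$$

as a function of $\pi$. Since $\|t_iW_i-t_jW_j\|_2^2\le(1+\mu)(t_i^2+t_j^2)$, it is concave along any line on which two coordinates vary with fixed sum. As long as two coordinates are fractional, we can thus make one of them integral without increasing $\Psi$.

The function is also concave in each single coordinate. A last fractional coordinate can therefore be rounded to its better endpoint, and $\sum_j\pi_j\le k'$ is preserved because $k'$ is an integer. We obtain a $k'$-sparse vector at which, by (9), $f$ is at most

$$(1+\mu)(R^2+649\zeta)\le(1+\gamma/3)(1+0.26\gamma)R^2\le(1+\gamma)R^2.$$

Multiplying the numbers of guesses gives the stated time. ∎

### D. Proof of Theorem 4

We first construct an incoherent matrix with a large null space, using polynomials as in DeVore (2007). We then encode a sum problem in that null space.

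Fix an integer $t>1/(1-\alpha)$ and let $\ell$ be a large prime. Let $K$ be the least multiple of $\ell^2$ with $K^{1-\alpha}\ge6t\ell$, and put $d=\ell(\ell-1)$. Then $K\le\ell^t$, $d\asymp K^{2-2\alpha}$ and $d/K\to0$. Choose $K$ polynomials of degree less than $t$ over $\mathbb F_\ell$ that form a union of cosets of the affine polynomials. Define the $K\times K$ matrix

$$P_{fg}=\frac1K\sum_{x\in\mathbb F_\ell}\big(\ell\,1\{f(x)=g(x)\}-1\big).$$

The values of a random member of the family at two distinct points are independent and uniform. So the spaces $\{(\phi(f(x)))_f:\sum_a\phi(a)=0\}$, $x\in\mathbb F_\ell$, are mutually orthogonal, and $P$ is the orthogonal projection onto their sum. It has rank $d$, diagonal entries $d/K$, and off-diagonal entries of magnitude at most $t\ell/K$. Its range has a basis matrix $B\in\{0,\pm1\}^{K\times d}$. Write $B^+=(B'B)^{-1}B'$.

Let $q$ be the largest power of two with $2qd+1\le K$, so that $\log q\asymp\log K$. Take nonempty sets of integers $V_1,\dots,V_d$, each of size at most $q$, and an integer $v_0$. Form the following system $Ma=w$ in the unknown $a\in\mathbb R^d$. For each $i$ and each $v\in V_i$, the equation $a_i=v$ appears twice. The equation $\sum_ia_i=v_0$ appears once. The number $m$ of equations lies between $2d+1$ and $K$.

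Let $\Lambda\ge1$ bound the magnitudes of all elements of the $V_i$. Choose an integer $\Gamma>(d+2)!\,\Lambda$, and let $g=(\Gamma,\Gamma^2,\dots,\Gamma^K)'$. For a rational $\vartheta>0$, put

$$X=\begin{pmatrix}I-P&0\\-\vartheta MB^+&I_m\end{pmatrix},\qquad y=-X\begin{pmatrix}g\\\vartheta w\end{pmatrix},\qquad p=K+m,\qquad k=p-2d-1.$$

Then $K\le k\le p\le2K$, and all squared column norms are at least $1/2$. For a sufficiently small $\vartheta$ of polynomial bit length, $\mu\le3t\ell/K\le K^{-\alpha}/2\le k^{-\alpha}$. The solutions of $X\beta=y$ are exactly

$$\beta=\big(Ba-g,\ \vartheta(Ma-w)\big),\qquad a\in\mathbb R^d.$$

Suppose exactly $h$ coordinates of $a$ satisfy $a_i\in V_i$. We claim that $Ba-g$ has at most $d-h$ zeros. If not, take $d-h+1$ rows at which it vanishes. The restrictions of these rows of $B$ to the other $d-h$ columns are linearly dependent. By Cramer's rule, there is a dependence with integer coefficients $c_f$, not all zero, of magnitude at most $d!$. Only the $h$ bounded coordinates of $a$ then contribute to $\sum_fc_f(Ba)_f$, so

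$$\Big|\sum_fc_fg_f\Big|\le(d+1)\,d!\,d\,\Lambda<\Gamma.$$

But this sum is a multiple of $\Gamma$, and it is nonzero because $|c_f|<\Gamma$. This contradiction proves the claim.

The vector $\beta$ therefore has at most $(d-h)+2h+1\le2d+1$ zeros. It has $2d+1$ zeros if and only if $h=d$ and $\sum_ia_i=v_0$. Thus the $k$-sparse solutions correspond bijectively to the tuples in $V_1\times\dots\times V_d$ with sum $v_0$. They are sparsest solutions, and their supports are distinct.

For statement 1, take $V_i=\{1,\dots,q\}$ and the most frequent sum $v_0$. There are at least $q^d/(qd)\ge p^{ck^{2-2\alpha}}$ solutions.

For statement 2, we use the following consequence of the sparsification lemma (Impagliazzo, Paturi and Zane, 2001) and the standard reduction from 3-SAT. Under ETH there is $c_1>0$ such that Subset Sum with $L$ integers of $O(L)$ bits cannot be decided in time $O(2^{c_1L})$.

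Given such an instance, use Bertrand's postulate to choose $\ell$ with $L\le d\log_2q=O(L)$. As in the reductions of Pătraşcu and Williams (2010), split the integers into $d$ blocks of size at most $\log_2q$, and let $V_i$ be the set of subset sums of block $i$. Let $v_0$ be the target. The construction takes time polynomial in $L$, and $k^{2-2\alpha}\log p=O(L)$. An algorithm as in statement 2 with $c$ small enough would contradict ETH. ∎

### E. Proofs of the Technical Lemmas

*Proof of Lemma 1:* Start with $N=\emptyset$. While some $j\notin T$ has $h_j(T)>1$, add it to $N$. By (2), a member of $N$ has leverage at most 1, so no index is added twice. Let $x_j=P_TX_j$, and consider the operator

$$M=I+\lambda^{-1}\sum_{j\in N}x_jx_j'$$

on $E(T)$. Since $h_j(T)=x_j'(\lambda M)^{-1}x_j$, adding $j$ multiplies $\det M$ by $1+h_j(T)>2$. After $m$ additions, $\det M\ge2^m$.

Write $E(T)=E_0\oplus E_1$, where $E_0$ and $E_1$ are spanned by the left singular vectors of $X(T)$ with squared singular values in $(0,1/2)$ and $[1/2,\infty)$ respectively. The squared Frobenius norm of $X(T)'X(T)-I$ is at most $\kappa^2$, so $\dim E_0\le4\kappa^2$. For $j\notin T$, the projection of $X_j$ onto $E_1$ has squared norm at most

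$$2\|X(T)'X_j\|_2^2\le2k\mu^2=\lambda/4.$$

By Fischer's inequality, $\det M$ is at most the product of the determinants of its two diagonal blocks. We bound the first through its largest eigenvalue and the second through its trace. This gives

$$2^m\le(1+m/\lambda)^{4\kappa^2}e^{m/4}.$$

As $m\le p$ and $\lambda\ge8/k$, we have $1+m/\lambda\le p^2$. Hence $m(\log2-1/4)\le8\kappa^2\log p$, and so $m\le20\kappa^2\log p$. ∎

*Proof of Lemma 2:* The operator $I-\Pi Q$ annihilates $E(A)$, so $z=X'(I-\Pi Q)(Xu+\epsilon)$. For $w\in E(A)$ we have $X_j'w=X_j'\Pi Qw=\langle a_j,w\rangle_Q$. This proves (5), and also $\|a_j\|_Q^2=h_j(A)\le1$.

For any $x$, the norm $\|\Pi Qx\|_Q$ is the maximum of

$$w'Qx=\lambda w'x+(X(N)'w)'X(N)'x$$

over $w\in E(A)$ with $\|w\|_Q\le1$. Every such $w$ satisfies $\|X(N)'w\|_2\le1$, $\|w\|_2\le\lambda^{-1/2}$, and $|X_i'w|\le1$ for $i\notin A$. Since $N$ is disjoint from $T$, we obtain for $i\in T\setminus A$

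$$\|c_i\|_Q\le\lambda+\mu\sqrt{|N|}\le\nu.$$

Likewise,

$$\|e\|_Q\le\sqrt\lambda\,\|P_T\epsilon\|_2+b\sqrt{|N|}\le(\sqrt8+\sqrt{20\log p})\kappa b\le8\kappa b\sqrt{\log p}.\qquad∎$$

*Proof of Lemma 3:* (a) While $|\langle a_j,x\rangle|>\delta$ for some $j$, replace $x$ by $x-\delta\operatorname{sign}(\langle a_j,x\rangle)a_j$. Each step lowers $\|x\|^2$ by more than $\delta^2$. Let $q$ count the signed steps.

(b) Draw $m$ independent vectors. Each equals $s\operatorname{sign}(v_i)$ times the $i$th coordinate vector with probability $|v_i|/s$, and is zero with the remaining probability. Their average $\tilde v$ has mean $v$ and is of the required form. Hoeffding's inequality gives

$$P\big(\|H(v-\tilde v)\|_\infty>\delta\big)\le2p\exp\{-m\delta^2/(2s^2\mu^2)\}<1/2.$$

Also $E\|\sum_i(v_i-\tilde v_i)c_i\|^2\le s^2\nu^2/m$. By Markov's inequality, some outcome has $\|H(v-\tilde v)\|_\infty\le\delta$ and this squared norm at most $2s^2\nu^2/m$. For that outcome, $x=\sum_i(v_i-\tilde v_i)c_i+e$ satisfies

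$$\frac{\|x\|^2}{\delta^2}\le\frac{4s^2\nu^2}{m\delta^2}+\frac{2\|e\|^2}{\delta^2}\le\frac{4m}9+\frac m2\le m.$$

Now apply part (a). ∎

*Proof of Lemma 4:* Compute the guards of Lemma 1 with $A$ in place of $T$. Let $P_1$ be the orthogonal projection onto $\{w\in E(A):X(N)'w=0\}$, and let $P_0=P_A-P_1$. The rank $d$ of $P_0$ is at most $\min\{k,|N|\}$. By (2), $\|P_1X_j\|_2^2\le\lambda$ for $j\notin A$. On the coordinates outside $A$,

$$Dv=Hv-X'P_1Xv-X'P_0Xv.$$

Apply Lemma 3(b) in the Euclidean norm, with $a_j=\lambda^{-1/2}P_1X_j$, $c_i=\lambda^{1/2}P_1X_i$, $e=0$, $s=k$, norm bound $\lambda$ for the $c_i$, and accuracy $\zeta/3$. With $m=O(\kappa^2\zeta^{-2}\log p)$, one of at most $(2p+1)^{2m}$ pairs $(w,q)$ determines each of the first two terms to within $\zeta/3$.

The vector $P_0Xv$ has length at most $k$ and lies in a known space of dimension $d$. A cubic grid with $(Ck^{3/2}/\zeta)^d$ points approximates it to within $\zeta/3$ in length, and hence approximates the third term to within $\zeta/3$ in each coordinate. Taking all combinations gives $\mathcal G(\zeta)$. ∎

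## References

[1] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, and A. Rudra, "Sparse approximation, list decoding, and uncertainty principles," arXiv:1404.5190, 2014.

[2] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, pp. 307–328, 2004.

[3] C. Amiraz, R. Krauthgamer, and B. Nadler, "Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise," arXiv:1905.12347, 2019.

[4] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, vol. 58, pp. 193–210, 1999.

[5] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," arXiv:1506.06345, 2015.

[6] S. Barman, "Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem," in *Proc. STOC*, 2015.

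[7] A. Barron, A. Cohen, W. Dahmen, and R. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, pp. 64–94, 2008.

[8] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inf. Theory*, vol. 57, pp. 4680–4688, 2011.

[9] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, pp. 3516–3522, 2010.

[10] E. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, pp. 2145–2177, 2009.

[11] B. Carl, "Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces," *Ann. Inst. Fourier*, vol. 35, pp. 79–118, 1985.

[12] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452, 2026.

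[13] A. Çivril, "Sparse approximation is provably hard under coherent dictionaries," *J. Comput. Syst. Sci.*, vol. 84, pp. 32–43, 2017.

[14] R. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, pp. 918–925, 2007.

[15] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[16] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inf. Theory*, vol. 47, pp. 2845–2862, 2001.

[17] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss, "Approximation of functions over redundant dictionaries using coherence," in *Proc. SODA*, 2003.

[18] A. Gupte and V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression," arXiv:2106.03131, 2021.

[19] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, pp. 512–530, 2001.

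[20] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," in *Proc. NeurIPS*, 2023.

[21] R. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *Proc. ACM EC*, 2003.

[22] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, pp. 227–234, 1995.

[23] A. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Math. Theory of Automata*, 1962.

[24] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. SODA*, 2010.

[25] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

[26] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2231–2242, 2004.

[27] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," in *Proc. FOCS*, 2022.

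[28] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.
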